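# Min-sum controllable risk problems with risk functions of the same shape: a dichotomy for semialgebraic profiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The min-sum controllable risk problem on spanning trees, and on paths of a directed acyclic graph, is known to be polynomially solvable for concave risk functions of the same value range. It is asked which other shapes of risk have this property. All risk functions are assumed to be shifted and horizontally stretched copies of one fixed continuous nonincreasing semialgebraic profile. For real-valued resource amounts, a complete classification is obtained: both problems are polynomially solvable if the profile satisfies an explicit condition at the points where it touches its convex envelope, and both are NP-hard otherwise. A nonlinear polynomial profile satisfies the condition exactly when it lies strictly above its chord between the endpoints and is concave near both of them. For other profiles, the complexity can depend on whether a touching point is rational. The classification extends to integer resource amounts if the budget may be exceeded by one unit per node.

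**KEYWORDS**

computational complexity, controllable data, convex envelope, dichotomy, risk, shortest path, spanning tree

## 1 | INTRODUCTION

The risk of failure of a network link can be reduced by spending a resource on it. Known exact polynomial algorithms for choosing the links together with this spending rely on concave risk functions, for which each further unit of the resource helps at least as much as the previous one. Many natural risk curves have diminishing returns on part of their range. We study when such a part makes the problem hard.

Let $E=\{1,\dots,m\}$ be a set of elements, and let $\mathcal S(E)$ be a family of its subsets, called *structures*. We are given an integer budget $B$ and, for each $e\in E$, integer bounds $0\le c_e<d_e$ on its resource amount $x_e$. Denote $\delta_e=d_e-c_e$.

**Assumption 1.** The risk of element $e$ is $\varphi((x_e-c_e)/\delta_e)$. The *profile* $\varphi:[0,1]\to\mathbb R$ is continuous, nonincreasing, nonconstant and *semialgebraic*, that is, its graph is described by a Boolean combination of polynomial inequalities with rational coefficients. The profile is fixed and is not part of the input.

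Thus, all risk functions have the same value range and the same shape. The assumption admits polynomials, splines, rational functions and roots.

**Problem MIN-RISK($\varphi$).**

$$\min_{(S,x)}\sum_{e\in S}\varphi\Big(\frac{x_e-c_e}{\delta_e}\Big),\quad\text{subject to}$$
$$\sum_{e\in S}x_e\le B,\qquad S\in\mathcal S(E),\qquad c_e\le x_e\le d_e,\quad e\in S.$$

In MIN-RISK-SPAN($\varphi$), the structures are the spanning trees of an undirected graph. In MIN-RISK-PATH($\varphi$), they are the paths between two given nodes of a directed acyclic graph. In both cases, $n$ is the number of nodes.

**Comment 1.** The variables are real-valued, except in Section 5.2. Running time is measured in bit operations, and optimal solutions are returned exactly, as algebraic numbers.

Chen et al. [8, 9] introduced these problems for $\varphi(u)=1-u$ and solved them in polynomial time. Gurevsky et al. [12] extended polynomial solvability to concave functions of the same value range, which need not have the same shape. Their method rests on an optimal solution in which at most one variable is strictly between its bounds. For arbitrary monotone functions, a common value range does not prevent NP-hardness, even in the knapsack setting [13]. This suggests a question which, to our knowledge, has not been considered: *for exactly which profiles $\varphi$ are the two network problems easy?*

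The answer requires some terminology. The *convex envelope* $\check\varphi$ is the largest convex function not exceeding $\varphi$. A point $\alpha$ with $\varphi(\alpha)=\check\varphi(\alpha)$ is a *contact point*. A *side* is a pair $(\alpha,\sigma)$, $\sigma\in\{-1,1\}$, such that $\alpha+\sigma w\in[0,1]$ for all small $w\ge0$. It is *convex* if $\varphi''(\alpha+\sigma w)>0$ for all small $w>0$. Otherwise, by semialgebraicity, $\varphi''(\alpha+\sigma w)\le0$ for all small $w>0$, and the side is *concave*. Its *slope*, possibly infinite, is

$$\varphi'(\alpha;\sigma)=\lim_{w\downarrow0}\frac{\varphi(\alpha+\sigma w)-\varphi(\alpha)}{w}.$$

A *splitting* of $\alpha$ is a tuple $(\beta_1,\dots,\beta_N)\in[0,1]^N$, $N\ge1$, with $\sum\beta_i=N\alpha$ and $\sum\varphi(\beta_i)=N\varphi(\alpha)$.

**Definition 1.** A convex side $(\alpha,\sigma)$ is *absorbed* if some splitting of $\alpha$ contains a point $\beta$ such that $(\beta,\sigma)$ is a concave side and $\varphi'(\beta;\sigma)\le\varphi'(\alpha;\sigma)$. The profile is *tame* if every convex side at a contact point is absorbed.

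Our main result is that **both network problems are polynomially solvable for every tame profile and NP-hard for every other profile** (Corollaries 1 and 2, Theorem 3). In particular, any number of strictly convex parts is harmless if they stay away from the convex envelope. For example, the profile $1-u^2-au^2(1-u)^2$, with rational $a\in[0,8]$, stops being concave when $a$ exceeds 2. The problems remain polynomially solvable for $a<4$, and they are NP-hard for $a\ge4$.

Hardness and approximation results for routing with link-specific resource functions were obtained by Raz and Shavitt [18] and Lorenz et al. [16]. Ağralı and Geunes [3] proved NP-hardness of a knapsack problem with item-specific S-shaped returns. Agnetis et al. [2] reduced PARTITION to a selection and allocation problem with fixed and quadratic costs; our reduction also extracts PARTITION from a quadratic allocation problem. Allocation with a common shape, but without a choice of structure, was studied by Schoot Uiterkamp et al. [19] for convex functions under a different scaling, and by Fravel et al. [10] for identical S-shaped functions. Convex envelopes also underlie the Shapley–Folkman bounds of Aubin and Ekeland [5] and Udell and Boyd [20], which concern solutions with a bounded additive error. We need the form of exact optima.

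Section 2 shows that, for a tame profile, all but a bounded number of variables can be restricted to finitely many levels. Section 3 derives the polynomial algorithms, and Section 4 proves NP-hardness for all other profiles. Reverse and integer versions are treated in Section 5. Section 6 works out the criterion for particular profiles. The last section contains a summary and an extension to several profiles.

## 2 | REDUCTION TO PROBLEMS WITH FINITELY MANY LEVELS

We use the variables $u_e=(x_e-c_e)/\delta_e\in[0,1]$. By a *constant* we mean a number depending only on $\varphi$. The following standard facts can be found in [6, 7].

- **(S1)** Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals with algebraic endpoints. A semialgebraic function on an interval is analytic outside finitely many algebraic points.
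- **(S2)** A semialgebraic function $F(w)$ either vanishes for all small $w>0$, or is asymptotic to a nonzero multiple of a rational power of $w$ as $w\downarrow0$. A continuous semialgebraic function on $[0,1]$ is Hölder continuous.
- **(S3)** For a fixed first-order formula over the reals with rational parameters, one can decide in polynomial time whether it has a solution, and find one with algebraic coordinates of bounded degree. Such numbers can be compared, and approximated to a given number of bits, in polynomial time.

Recall that $\check\varphi(u)$ is the minimum of $\theta\varphi(a)+(1-\theta)\varphi(b)$ over all convex combinations $u=\theta a+(1-\theta)b$. The envelope is continuous and semialgebraic, and it is affine on every interval without contact points. Both 0 and 1 are contact points.

By (S1), we can fix algebraic *levels* $0=\lambda_0<\dots<\lambda_q=1$ such that each open interval $(\lambda_{j-1},\lambda_j)$, called a *piece*, has the following properties. The profile is analytic on it. Either $\varphi''>0$ throughout (a *convex piece*) or $\varphi''\le0$ throughout (a *concave piece*). Either all or none of its points are contact points. Denote $\Lambda=\{\lambda_0,\dots,\lambda_q\}$.

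**Comment 2.** Let $\ell\le\varphi$ be an affine function with $\ell(\alpha)=\varphi(\alpha)$. Then the splittings of $\alpha$ are exactly the tuples of zeros of $\varphi-\ell$ whose mean is $\alpha$.

**Lemma 1.** *Suppose that a convex piece consists of contact points. Then the tangent $\ell$ at any point $\alpha$ of this piece satisfies $\ell(u)<\varphi(u)$ for all $u\ne\alpha$, and $\varphi$ is not tame.*

*Proof.* The convex function $\check\varphi$ agrees with $\varphi$ on the piece, so $\ell\le\check\varphi\le\varphi$. The set on which $\check\varphi=\ell$ is an interval. By strict convexity, it meets the piece only at $\alpha$, so it equals $\{\alpha\}$. By Comment 2, the splittings of $\alpha$ contain no other point. Hence the two convex sides at $\alpha$ are not absorbed. ∎

The next lemma is a classical majorization inequality [14]. It will make our exchanges independent of the numbers $\delta_e$.

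**Lemma 2.** *Let $u,v\in\mathbb R^N$ have equal sums. Suppose that, for each $k<N$, the sum of the $k$ largest entries of $v$ is at least that of $u$. Then, for any $\delta\in\mathbb R^N$, some permutation $v'$ of $v$ satisfies $\sum\delta_iv'_i\le\sum\delta_iu_i$.*

*Proof.* Number the indices so that $\delta_1\le\dots\le\delta_N$, and take $v'$ nonincreasing. Then
$$\sum_i\delta_i(u_i-v'_i)=\sum_{k<N}(\delta_{k+1}-\delta_k)\sum_{i\le k}(v'_i-u_i)\ge0.\qquad∎$$

**Theorem 1.** *For every tame profile there is a constant $K$ with the following property. Every feasible instance of MIN-RISK($\varphi$), with any family of structures and any real $B$, has an optimal solution in which at most $K$ of the values $u_e$ lie outside $\Lambda$.*

*Proof.* An optimal solution exists by compactness. Let $I$ be a convex piece. We claim that each point $\alpha$ in the closure of $I$ has a neighborhood $U$ and an integer $N$, independent of the instance, such that no optimal solution has $N$ of its values in $U\cap I$.

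*Case 1: $\alpha$ is not a contact point.* There are $a<\alpha<b$ and $\theta\in(0,1)$ with $\theta a+(1-\theta)b=\alpha$ and $\theta\varphi(a)+(1-\theta)\varphi(b)<\varphi(\alpha)$. Increase $\theta$ slightly to a rational number $j/N$, so that
$$\bar u:=\theta a+(1-\theta)b<\alpha,\qquad \bar r:=\theta\varphi(a)+(1-\theta)\varphi(b)<\varphi(\alpha).$$
Let $U=\{u\mid u>\bar u,\ \varphi(u)>\bar r\}$. Given $N$ elements with values in $U$, assign $a$ to $j$ of them and $b$ to the others. Their total risk strictly decreases. Averaged over all such assignments, the new value of $\sum\delta_eu_e$ is $\bar u\sum\delta_e$, which is less than the old one. Hence some assignment is feasible, and the solution was not optimal.

*Case 2: $\alpha$ is a contact point.* By Lemma 1, $\alpha$ is an endpoint of $I$. The side $(\alpha,\sigma)$ pointing into $I$ is convex, so it is absorbed. Take a splitting $(\beta_1,\dots,\beta_N)$ such that $(\beta_1,\sigma)$ is concave and $\varphi'(\beta_1;\sigma)\le s:=\varphi'(\alpha;\sigma)$. A concave side cannot have slope $-\infty$, and a convex side cannot have slope $+\infty$, so both slopes are finite.

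Given values $u_i=\alpha+\sigma h_i$ with $h_i>0$, $i=1,\dots,N$, put $H=\sum h_i$ and
$$v=(\beta_1+\sigma H,\ \beta_2,\dots,\beta_N).$$
The vectors $u$ and $v$ have equal sums. Since $\beta_1\ne\alpha$, the sum of the $k$ largest $\beta_i$ is strictly greater than $k\alpha$ for $1\le k<N$. Therefore, if $U$ is small enough and all $u_i\in U\cap I$, then Lemma 2 applies, and $\varphi$ is defined and concave between $\beta_1$ and $\beta_1+\sigma H$. Using strict convexity on $I$, we obtain
$$\sum\varphi(v_i)\le N\varphi(\alpha)+sH<\sum\varphi(u_i).$$
A suitable permutation of $v$ thus has smaller risk and uses no more resource. The claim is proved.

Finitely many of the neighborhoods cover the closure of $I$. Hence, in every optimal solution, the number of values in convex pieces is at most a constant, which we denote by $K-1$.

For the concave pieces we use the exchange from [12, Theorem 1]. If $u_e$ and $u_f$ both lie in concave pieces, replace them by $u_e+\tau/\delta_e$ and $u_f-\tau/\delta_f$. The resource is unchanged. While both values stay in the closures of their pieces, the risk is concave in $\tau$. It has an interior minimum at $\tau=0$, so it is constant, and we can increase $\tau$ until one value reaches a level. Repeating this step leaves at most one value in the concave pieces. ∎

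We now follow the guessing scheme of [12], with $K$ exceptional elements in place of one and $q+1$ levels in place of two. Let $F\subseteq E$, and let $\nu=(\nu_0,\dots,\nu_q)\in\{0,\dots,m\}^{q+1}$.

**Problem $P(F,\nu)$.**

$$\min_{(S,u)}\sum_{e\in S\setminus F}(c_e+\delta_eu_e),\quad\text{subject to}$$
$$F\subseteq S\in\mathcal S(E),\qquad u_e\in\Lambda,\quad e\in S\setminus F,$$
$$|\{e\in S\setminus F\mid u_e=\lambda_j\}|=\nu_j,\quad j=0,\dots,q.$$

**Procedure Level-Enum.**

**Step 1.** Solve $P(F,\nu)$ for all $\nu$ and all $F$ with $|F|\le K$. Denote the optimal value, if it exists, by $W(F,\nu)$.

**Step 2.** Complete each solution found by values $u_e\in[0,1]$, $e\in F$, which minimize $\sum_{e\in F}\varphi(u_e)$ subject to $\sum_{e\in F}(c_e+\delta_eu_e)\le B-W(F,\nu)$. Discard the solution if there are no such values.

**Step 3.** Return a completed solution of least risk, or report infeasibility if there is none.

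**Theorem 2.** *For a tame profile, Level-Enum solves MIN-RISK($\varphi$). It runs in polynomial time if the problems $P(F,\nu)$ are polynomially solvable.*

*Proof.* Every completed solution is feasible. Take an optimal solution $(S^*,u^*)$ from Theorem 1. Let $F$ be the set of its elements with values outside $\Lambda$, and let $\nu$ count its other values. Then $W(F,\nu)$ is at most the resource used by $S^*\setminus F$, so the restriction of $u^*$ to $F$ is feasible in Step 2. The risk outside $F$ equals $\sum\nu_j\varphi(\lambda_j)$ for every solution of $P(F,\nu)$. Hence the completed solution for this pair is optimal.

There are $O(m^{K+q+1})$ pairs $(F,\nu)$. Each problem in Step 2 has at most $K$ variables, and $W(F,\nu)$ is an integer combination of the fixed numbers $\lambda_j$. By (S3), Steps 2 and 3 take polynomial time. ∎

## 3 | POLYNOMIAL CASES

It remains to solve $P(F,\nu)$. In both cases below, each element $e\notin F$ is replaced by $q+1$ parallel copies, where copy $j$ has *color* $j$ and weight $c_e+\delta_e\lambda_j$. The algorithms only form and compare signed sums of polynomially many weights, which is possible exactly by (S3).

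### 3.1 | Problem MIN-RISK-SPAN($\varphi$)

If $F$ contains a cycle or $\sum\nu_j\ne n-1-|F|$, then $P(F,\nu)$ is infeasible. Otherwise, contract $F$. A tree contains at most one copy of each edge, so we need a minimum weight spanning tree with exactly $\nu_j$ edges of each color $j$. This is a minimum weight common independent set of size $n-1-|F|$ in the graphic matroid and the partition matroid with capacities $\nu_j$. The augmenting path algorithm for weighted matroid intersection [15] finds it in polynomial time.

**Corollary 1.** *For every tame profile, MIN-RISK-SPAN($\varphi$) is polynomially solvable.*

The same argument applies to the bases of any matroid with a polynomial independence test.

### 3.2 | Problem MIN-RISK-PATH($\varphi$)

Give the arcs of $F$ weight zero and one additional color. A path contains $F$ exactly when it has $|F|$ arcs of this color. Process the nodes in topological order. For each node and each of the at most $n^{q+2}$ vectors of color counts, compute the least weight of a path from the source with these counts, by minimizing over its last arc. The entry of the terminal node with counts $(\nu,|F|)$ solves $P(F,\nu)$.

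**Corollary 2.** *For every tame profile, MIN-RISK-PATH($\varphi$) is polynomially solvable.*

## 4 | NP-HARD CASES

Throughout this section, $\varphi$ is not tame. We first find a point $t$ in a convex piece such that, for many identical elements, giving the value $t$ to all of them is better than any other distribution of the same resource. We then encode PARTITION in small perturbations of these elements.

### 4.1 | A point of optimal equal sharing

**Lemma 3.** *There are a convex side $(\alpha,\sigma)$ and an affine function $\ell\le\varphi$ with algebraic coefficients such that $g=\varphi-\ell$ has a finite set of zeros $Z\ni\alpha$, and the following holds. If $\beta$ occurs in a splitting of $\alpha$ and $(\beta,\sigma)$ is a side, then*
$$g(\beta+\sigma w)\ge g(\alpha+\sigma w)\quad\text{for all small }w>0,$$
*with strict inequality if $\beta<\alpha$.*

*Proof.* If a convex piece consists of contact points, take a rational $\alpha$ in it and the tangent at $\alpha$. Lemma 1 gives $Z=\{\alpha\}$, which suffices.

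Otherwise, $\check\varphi$ is affine on every piece, because on a piece of contact points it is both convex and concave. Let $(\alpha_0,\sigma)$ be a convex side at a contact point that is not absorbed. Then $\alpha_0$ is a level. If it is 0, 1 or a corner of $\check\varphi$, some line of rational slope supports $\check\varphi$ at $\alpha_0$ only, and we take $\alpha=\alpha_0$.

In the remaining case, $\check\varphi$ agrees with an affine function $\ell$ on a maximal interval $[a,b]$ with $a<\alpha_0<b$. Both $a$ and $b$ are contact points, so they belong to $Z$.

Suppose that $Z$ is infinite. By (S1), it contains an open interval lying on one side of $\alpha_0$, say on the right. Choose $\beta$ in this interval such that $(\alpha_0-a)/(\beta-a)$ is rational. Then $\alpha_0$ has a splitting consisting of copies of $a$ and $\beta$. The side $(\beta,\sigma)$ is concave, and its slope $\sigma\ell'$ is at most $\varphi'(\alpha_0;\sigma)$ because $g\ge0$. So $(\alpha_0,\sigma)$ is absorbed, a contradiction. An interval on the left is handled with $b$ in place of $a$. Thus, $Z$ is finite.

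Let $R\subseteq Z$ be the set of points $\beta$ which occur in splittings of $\alpha_0$ and for which $(\beta,\sigma)$ is a side. By (S1), any two of the functions $w\mapsto g(\beta+\sigma w)$, $\beta\in R$, are either equal or strictly ordered for all small $w>0$. Among the points with the smallest function, let $\alpha$ be the leftmost. Then $\varphi'(\alpha;\sigma)\le\varphi'(\alpha_0;\sigma)$. Since $(\alpha_0,\sigma)$ is not absorbed, the side $(\alpha,\sigma)$ is convex.

Finally, let $\beta$ occur in a splitting of $\alpha$ of length $N$, with $(\beta,\sigma)$ a side. Concatenate $N$ copies of a splitting of $\alpha_0$ containing $\alpha$, and replace $N$ entries equal to $\alpha$ by the splitting of $\alpha$. This shows that $\beta\in R$, and the inequalities follow from the choice of $\alpha$. ∎

**Lemma 4.** *There is a constant integer $p\ge1$ such that, for every integer $T\ge2$, a rational $t$ with the following properties can be computed in time polynomial in $\log T$.*

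*(i) The interval $[t-T^{-p},t+T^{-p}]$ lies in a convex piece. On this interval, $-\varphi'$ and $\varphi''$ take values in $[T^{-p},T^p]$, and $|\varphi'''|\le T^p$.*

*(ii) If $N\le T$, $u\in[0,1]^N$ and $\sum\varphi(u_i)\le N\varphi(t)$, then*
$$\sum_{i=1}^N(u_i-t)^2\le T^p\,\Big|\sum_{i=1}^N(u_i-t)\Big|.$$

*Proof.* Use the notation of Lemma 3, and put $\gamma(w)=g(\alpha+\sigma w)$. Then $\gamma(0)=0$, and $\gamma$, $\gamma'$ and $\gamma''$ are positive for small $w>0$. Also, $\varphi'<0$ on a convex piece, since $\varphi'$ is nonpositive and strictly increasing there.

By (S2), there are constants $D\ge1$ and $w_0\in(0,1)$ such that, for $0<w\le w_0$, the points $\alpha+\sigma w$ lie in one convex piece and the following statements hold.

- **(a)** The numbers $\gamma'(w)$, $\gamma''(w)$ and $-\varphi'(\alpha+\sigma w)$ belong to $[w^D,w^{-D}]$. Moreover, $|\gamma'''(w)|\le w^{-D}$ and $\gamma(w)\le w^{1/D}$.
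- **(b)** If the distance from $u$ to $Z$ is at least $w$, then $g(u)\ge w^D$.
- **(c)** For every $\beta$ as in Lemma 3, the difference $g(\beta+\sigma w)-\gamma(w)$ is nonnegative, and it is at least $w^D$ if $\beta<\alpha$.

After increasing $D$, we also have the following.

- **(d)** If $N\le T$ and $\beta_1,\dots,\beta_N\in Z$, then $\sum(\beta_i-\alpha)$ is zero or has absolute value at least $T^{-D}$.

Indeed, a fixed integer multiple of this sum is an algebraic integer in a fixed number field. All its conjugates have absolute value $O(T)$, and their product is a nonzero integer unless the sum is zero.

Put $w_1=w_0T^{-D-2}$. Choose a constant integer $p_1$ so large that, for all $T\ge2$ and all $h\in[T^{-p_1},2T^{-p_1}]$,
$$2h\le w_0,\qquad (T+1)h<T^{-D}/2,\qquad Th^{1/D}+|\ell'|h<w_1^D.\tag{1}$$
By approximating $\alpha$, compute a rational $t=\alpha+\sigma h$ with $h$ in this interval. Statement (i) follows from (a) on $[h/2,3h/2]$, for any sufficiently large constant $p$.

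To prove (ii), denote $\Delta=|\sum(u_i-t)|$. If $\Delta\ge h$, then $\sum(u_i-t)^2\le T\le(T/h)\Delta$, which suffices. Assume that $\Delta<h$. The hypothesis gives
$$\sum g(u_i)\le N\gamma(h)+|\ell'|\Delta.\tag{2}$$
By (a) and (1), the right-hand side is less than $w_1^D$. By (b), we can write $u_i=\beta_i+\sigma y_i$ with $\beta_i\in Z$ and $|y_i|<w_1$. Then
$$\Big|\sum(\beta_i-\alpha)\Big|\le Tw_1+\Delta+Th<T^{-D}.$$
By (d), this sum is zero. Hence $(\beta_1,\dots,\beta_N)$ is a splitting of $\alpha$, and $|\sum(y_i-h)|=\Delta$. Define
$$r_i=g(u_i)-\gamma(h)-\gamma'(h)(y_i-h).$$
From (2),
$$\sum r_i\le(|\ell'|+\gamma'(h))\Delta.\tag{3}$$

We next bound each $r_i$ from below. Let $\Gamma(w)=\gamma(w)-\gamma(h)-\gamma'(h)(w-h)$ and $\mu=\frac12(h/2)^{D+2}$. By (a), $\Gamma(w)\ge\frac12(h/2)^D(w-h)^2$ for $|w-h|\le h/2$. By convexity, $\Gamma\ge\mu$ on the rest of $[0,w_0]$. There are four cases.

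1. If $y_i\le0$, then $r_i\ge\Gamma(0)\ge\mu$, because $g\ge0$ and $\gamma'(h)>0$.
2. If $y_i>0$ and $|y_i-h|\ge h/2$, then (c) gives $r_i\ge\Gamma(y_i)\ge\mu$.
3. If $|y_i-h|<h/2$ and $\beta_i<\alpha$, then (c) gives $r_i\ge y_i^D\ge\mu$.
4. If $|y_i-h|<h/2$ and $\beta_i\ge\alpha$, then (c) gives $r_i\ge\Gamma(y_i)\ge\mu(y_i-h)^2$.

If one of the first three cases occurs, then $\sum r_i\ge\mu$. Otherwise all $\beta_i\ge\alpha$. Since their mean is $\alpha$, they all equal $\alpha$, and $|y_i-h|=|u_i-t|$. In either event,
$$\sum r_i\ge\frac{\mu}{T}\sum(u_i-t)^2.$$
Both $1/\mu$ and $\gamma'(h)$ are bounded by constant powers of $T$, so (3) yields (ii). ∎

**Comment 3.** Consider a single structure of $N\le T$ elements with $c_e=0$, $d_e=1$ and $B=Nt$. By (ii), the only optimum that uses the whole budget is $(t,\dots,t)$. Any optimum can be increased coordinatewise to such a solution, and $\varphi'(t)<0$, so the optimum is unique. As $T$ grows, $t$ takes infinitely many values. Hence the property in Theorem 1, for some finite set $\Lambda$ and some $K$, *characterizes* tame profiles.

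### 4.2 | Reduction from PARTITION

**Theorem 3.** *For every profile that is not tame, MIN-RISK-SPAN($\varphi$) and MIN-RISK-PATH($\varphi$) are NP-hard. More precisely, it is NP-hard to decide whether the optimal risk is at most a given rational number $C$.*

*Proof.* The NP-complete problem PARTITION [11] asks whether given nonnegative integers $a_1,\dots,a_N$ admit values $z_i\in\{a_i,-a_i\}$ with $\sum z_i=0$. Put $T=\max\{2,N,\sum a_i\}$, take $t$ from Lemma 4, and set $\varepsilon=T^{-10p-4}/80$.

Construct a graph on the nodes $0,\dots,N$ with two parallel edges, or arcs, from $i-1$ to $i$ for each $i$. One has $\delta_e=1+\varepsilon a_i$ and the other has $\delta_e=1-\varepsilon a_i$. Set
$$c_e=2-t\delta_e,\qquad d_e=c_e+\delta_e,\qquad B=2N.$$
These data have polynomial length. Multiplying them by a common denominator makes them integer without changing any risk.

The spanning trees, and also the paths from 0 to $N$, correspond to the choices of $z$. Fix $z$, and write $\delta_i=1+\varepsilon z_i$, $v_i=u_i-t$, $\zeta=\sum z_i$ and $M=\sum a_i^2\le T^2$. The budget constraint becomes $\sum\delta_iv_i\le0$. Let $\mathrm{OPT}(z)$ be the least risk of this structure.

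Since $\varphi$ is nonincreasing and $t<1$, there is an optimal vector $v$ on the hyperplane $\sum\delta_iv_i=0$. Its risk is at most $N\varphi(t)$, because the zero vector is feasible. In the Euclidean norm, Lemma 4(ii) gives
$$\|v\|^2\le T^p\Big|\sum v_i\Big|=T^p\varepsilon\Big|\sum z_iv_i\Big|\le\varepsilon T^{p+1}\|v\|.\tag{4}$$

Put $A=-\varphi'(t)$, $Q=\varphi''(t)$ and $\kappa=A^2/(2Q)$, so that $T^{-3p}/2\le\kappa\le T^{3p}/2$. Consider the quadratic function
$$\Psi(v)=-A\sum v_i+\tfrac{Q}{2}\|v\|^2.$$
Let $\pi$ be the orthogonal projection of $(1,\dots,1)$ onto the hyperplane. The minimum of $\Psi$ on the hyperplane is $-\kappa\|\pi\|^2$, and it is attained at $(A/Q)\pi$. We have
$$\|\pi\|^2=N-\frac{(\sum\delta_i)^2}{\sum\delta_i^2}=\frac{\varepsilon^2(NM-\zeta^2)}{N+2\varepsilon\zeta+\varepsilon^2M}.$$
The last denominator is $N(1+\theta)$ with $|\theta|\le3\varepsilon T\le1/2$. Therefore,
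$$\big|\,\|\pi\|^2-\varepsilon^2(M-\zeta^2/N)\,\big|\le6\varepsilon^3T^3,\qquad\|\pi\|\le2\varepsilon T.\tag{5}$$

By (4) and (5), both the optimal vector and $(A/Q)\pi$ have norm at most $\rho=2\varepsilon T^{2p+1}\le T^{-p}$. In particular, $(A/Q)\pi$ is feasible. For $\|v\|\le\rho$, Taylor's formula and Lemma 4(i) give
$$\Big|\sum\varphi(t+v_i)-N\varphi(t)-\Psi(v)\Big|\le T^p\rho^3/6.$$
Apply this estimate to both vectors, and denote $Y=N\varphi(t)-\kappa\varepsilon^2M$, which does not depend on $z$. We obtain
$$\Big|\mathrm{OPT}(z)-Y-\frac{\kappa\varepsilon^2\zeta^2}{N}\Big|\le\frac{T^p\rho^3}{6}+6\kappa\varepsilon^3T^3\le5\varepsilon^3T^{7p+3}=:\eta.$$
The choice of $\varepsilon$ gives $\eta=\varepsilon^2T^{-3p-1}/16$, and hence $\kappa\varepsilon^2/N\ge8\eta$. Since $\zeta$ is an integer, $\mathrm{OPT}(z)\le Y+\eta$ if $\zeta=0$, and $\mathrm{OPT}(z)\ge Y+7\eta$ otherwise.

By (S3), a rational $C\in[Y+3\eta,Y+4\eta]$ can be computed in polynomial time. The optimal risk of the constructed instance is then
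$$\le C-2\eta\ \text{ if PARTITION has a solution},\qquad\ge C+3\eta\ \text{ otherwise}.\tag{6}$$
This proves the theorem. ∎

**Comment 4.** Parallel edges can be avoided. Append $N$ zeros to the PARTITION instance and compute the data for these $2N$ numbers, but build only the first $N$ pairs. For paths, subdivide both arcs of each pair and give the second halves the data of a zero. For trees, turn each pair into a triangle whose third edge has the data of a zero. Add $10N$ to both bounds of the other two edges, and add $10N^2$ to $B=4N$. Every feasible tree then contains all the third edges.

## 5 | REVERSE AND INTEGER PROBLEMS

### 5.1 | Reverse problems

The reverse problem [4, 12] is to minimize the total resource subject to a rational upper bound $C$ on the total risk.

**Corollary 3.** *The reverse spanning tree and path problems with real-valued variables are polynomially solvable if $\varphi$ is tame, and NP-hard otherwise.*

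*Proof.* The decision version is the one in Theorem 3, which gives the hardness. For a tame profile, apply Theorem 1 with $B$ equal to the optimal resource amount. It yields an optimal reverse solution with at most $K$ values outside $\Lambda$. Modify Step 2 of Level-Enum to minimize the resource on $F$ subject to $\sum_{e\in F}\varphi(u_e)\le C-\sum\nu_j\varphi(\lambda_j)$, and let Step 3 select the least total resource. The proof of Theorem 2 then applies. ∎

### 5.2 | Integer problems

Let all $x_e$ now be integer. Call an integer solution *relaxed-optimal* if it uses at most $B+n$ units of the resource and its risk does not exceed the integer optimum for the budget $B$.

**Theorem 4.** *For feasible instances of the integer spanning tree and path problems, a relaxed-optimal solution can be found in polynomial time if $\varphi$ is tame. Otherwise, finding one is NP-hard, and hence so is finding an optimal solution.*

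*Proof.* For a tame profile, round up all variables of a real-valued optimum. The risk does not increase, and the resource increases by less than $n$.

For any other profile, multiply the integer data in the proof of Theorem 3 by a further integer. By Hölder continuity, a factor of polynomial length ensures that changing each $x_e$ by at most $n$ changes the total risk by at most $\eta$.

If PARTITION has a solution, then (6) and rounding down show that the integer optimum is at most $C-\eta$. Suppose it has none. Every structure satisfies $\sum c_e\le B$, so a solution using at most $B+n$ units can be made feasible by removing at most $n$ units. By (6), its risk is at least $C+2\eta$. Evaluating the risk of a relaxed-optimal solution to within $\eta$ therefore decides PARTITION. ∎

For concave functions, the same algorithms serve integer and real-valued variables [12, Comment 1]. For general tame profiles, removing the extra $n$ units meets a number-theoretic obstacle. We know of no polynomial algorithm for testing whether an integer is squarefree, a problem listed as open in [1]. The next construction is in the spirit of the quadratic congruences of Manders and Adleman [17].

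**Theorem 5.** *There is a tame profile for which testing squarefreeness reduces in polynomial time to solving the integer problem exactly on a path with three edges.*

*Proof.* For $s\ge0$, let $\psi(s)=\min\{a^3/3+b^2/2\mid a,b\ge0,\ a+b=s\}$, and let $\psi(s)=0$ for $s<0$. By strict convexity, the minimum is attained only at $b=a^2$. For $s\le1/2$, the function $\psi$ is 1-Lipschitz and $0\le\psi\le1/24$. Put
$$F_1(u)=u^3/3,\qquad F_2(u)=u^2/2,\qquad F_3(u)=-\psi(1/2-u).$$
For nonnegative $u_1,u_2,u_3$ with sum $1/2$, we have $\sum F_j(u_j)\ge0$, with equality exactly when $u_2=u_1^2$.

Let $J_1,J_2,J_3$ be the closed intervals of radius $0.003$ centered at $0.2$, $0.04$ and $0.26$, respectively. Define
$$g(u)=\min\Big\{1000u,\ 1000(1-u),\ \min_{j}\big(0.1+F_j(u)+1000\,\mathrm{dist}(u,J_j)\big)\Big\},$$
and $\varphi(u)=1-u+g(u)/2000$. The function $g$ is semialgebraic, 1001-Lipschitz, positive on $(0,1)$, and affine near its zeros 0 and 1. Hence $\varphi$ is a tame profile.

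By trial division, we may assume that the tested integer $N$ is odd and has no divisor $r^2$ with $1<r<500$. Take three elements with $c_e=0$ and $d_e=2N$, and set $B=N$. It suffices to consider solutions that use the whole budget. They satisfy $\sum u_i=1/2$ and have risk $5/2+\sum g(u_i)/2000$. We show that $\sum g(u_i)\le0.3$ is attainable exactly when $N$ is not squarefree.

Suppose that $r^2$ divides $N$, with $r\ge500$. Choose a fraction $a=i/r\in[0.2,0.202]$. The vector $u=(a,a^2,1/2-a-a^2)$ lies in $J_1\times J_2\times J_3$, the vector $x=2Nu$ is integer, and $\sum g(u_j)\le0.3$.

Conversely, suppose that $\sum g(u_i)\le0.3$. Each $u_i$ is then within $0.004$ of that point among $0,1,0.2,0.04,0.26$ whose term attains the minimum in $g(u_i)$. The sum of these three points is a multiple of $0.02$ within $0.012$ of $1/2$, so it equals $1/2$. The only possibility is $0.2+0.04+0.26$. After renumbering, $g(u_j)\ge0.1+F_j(u_j)$ for each $j$, which forces $u_2=u_1^2$. Thus, $x_1^2=2Nx_2$ with $0<x_1<2N$. Hence $2N$ is not squarefree, and neither is the odd number $N$. ∎

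## 6 | SPECIAL PROFILES

A profile with no convex side is tame. This covers all piecewise concave profiles, and in particular all piecewise linear ones. By Lemma 1, a convex profile is tame only if it is piecewise linear. For polynomials and rational functions, the criterion takes the following form.

**Theorem 6.** *Let the profile $\varphi$ be analytic on $(0,1)$ and not affine. It is tame if and only if it is concave near 0 and near 1, and*
$$\varphi(u)>(1-u)\varphi(0)+u\varphi(1)\quad\text{for all }0<u<1.\tag{7}$$

*Proof.* Suppose that $\alpha\in(0,1)$ is a contact point. Let $\ell$ support $\check\varphi$ at $\alpha$, and put $g=\varphi-\ell\ge0$. No zero $\beta$ of $g$ has a concave side $(\beta,1)$ of slope at most $\ell'$. Otherwise $g$ would vanish on an interval, and $\varphi$ would be affine by analyticity. Since $\varphi'(\alpha)=\ell'$, the side $(\alpha,1)$ is convex, and by Comment 2 it is not absorbed.

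Thus, a tame profile has no contact point in $(0,1)$, which is equivalent to (7). Under (7), only the sides $(0,1)$ and $(1,-1)$ matter. The splittings of an endpoint contain no other point, so $\varphi$ is tame exactly when both sides are concave. ∎

A polynomial profile of degree at most three is therefore tame only if it is concave, since its second derivative is affine. In particular, both problems are NP-hard for $(1-u)^2$ and for the S-shaped profile $1-3u^2+2u^3$.

The quartic profile in Section 1 has second derivative $-2-2a+12au(1-u)$, and it exceeds its chord by $u(1-u)(1-au(1-u))$. It is concave exactly for $a\le2$ and tame exactly for $a<4$.

Without analyticity, the arithmetic of splittings matters.

**Corollary 4.** *For an algebraic number $\alpha\in(0,1)$, let*
$$\varphi_\alpha(u)=1-u+\tfrac13\min\{u,\ 1-u,\ |u-\alpha|+(u-\alpha)^2\}.$$
*The problems MIN-RISK-SPAN($\varphi_\alpha$) and MIN-RISK-PATH($\varphi_\alpha$) are polynomially solvable if $\alpha$ is rational, and NP-hard if $\alpha$ is irrational.*

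*Proof.* The minimum is 3-Lipschitz, so $\varphi_\alpha$ is a profile. Its envelope is $1-u$, and its contact points are $0$, $\alpha$ and $1$. The sides $(\alpha,1)$ and $(\alpha,-1)$ are convex, with slopes $-2/3$ and $4/3$. The sides $(0,1)$ and $(1,-1)$ are concave, with the same respective slopes. If $\alpha$ is rational, it has a splitting into zeros and ones, and both convex sides are absorbed. If $\alpha$ is irrational, a tuple from $\{0,\alpha,1\}$ has mean $\alpha$ only when all its entries equal $\alpha$, and neither side is absorbed. ∎

## 7 | CONCLUSIONS, AN EXTENSION, AND OPEN QUESTIONS

We have determined the complexity of the real-valued spanning tree and path problems for every profile satisfying Assumption 1. Table 1 summarizes the results. By Theorem 1 and Comment 3, unless $\mathrm P=\mathrm{NP}$, these problems are polynomially solvable exactly when all but boundedly many variables can be confined to a fixed finite set of levels. In this sense, the enumeration idea of [8, 9, 12], extended to more levels and more exceptional elements, reaches every tractable profile.

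**TABLE 1** Complexity of the spanning tree and path problems for a fixed semialgebraic profile and real-valued variables

| Profile | This article | Earlier work on this model |
|---|---|---|
| Linear | Polynomial | Polynomial [8, 9] |
| Concave | Polynomial | Polynomial [12] |
| Tame, not concave | Polynomial | – |
| Not tame | NP-hard | – |

The classification extends to instances in which each element takes its profile from a fixed finite set $\Phi$, whose members may have different value ranges. If some member is not tame, Theorem 3 applies. If all are tame, take an optimal solution and apply Theorem 1 separately to the elements of each profile, with their share of the resource as the budget. The total number of exceptional elements remains bounded. Level-Enum and the algorithms of Section 3 then work with one color for each pair of a profile and one of its levels.

Several questions remain. The degree of our polynomial time bounds depends on the profile, and we have not tried to minimize it. Theorem 3 establishes NP-hardness only in the ordinary sense. It also uses the choice of a structure, so it does not apply when $\mathcal S(E)=\{E\}$. Finally, the exact integer problem is not classified for tame profiles, and it would be interesting to know whether Theorem 5 can be strengthened to NP-hardness.

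## REFERENCES

[1] L. M. Adleman and K. S. McCurley, *Open problems in number theoretic complexity, II*, Algorithmic Number Theory, Lecture Notes in Comput. Sci. **877**, Springer, 1994, 291–322.

[2] A. Agnetis, E. Grande, and A. Pacifici, *Demand allocation with latency cost functions*, arXiv:0810.1650, 2008.

[3] S. Ağralı and J. Geunes, *Solving knapsack problems with S-curve return functions*, Eur. J. Oper. Res. **193** (2009), 605–615.

[4] E. Álvarez-Miranda, X. Chen, J. Hu, X. Hu, and A. Candia-Véjar, *Deterministic risk control for cost-effective network connections*, Theor. Comput. Sci. **412** (2011), 257–264.

[5] J.-P. Aubin and I. Ekeland, *Estimates of the duality gap in nonconvex optimization*, Math. Oper. Res. **1** (1976), 225–245.

[6] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in real algebraic geometry*, 2nd ed., Springer, 2006.

[7] J. Bochnak, M. Coste, and M.-F. Roy, *Real algebraic geometry*, Springer, 1998.

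[8] X. Chen, J. Hu, and X. Hu, *A new model for path planning with interval data*, Comput. Oper. Res. **36** (2009), 1893–1899.

[9] X. Chen, J. Hu, and X. Hu, *A polynomial solvable minimum risk spanning tree problem with interval data*, Eur. J. Oper. Res. **198** (2009), 43–46.

[10] J. Fravel, R. Hildebrand, and L. Travis, *Continuous equality knapsack with probit-style objectives*, preprint, Optimization Online, 2022.

[11] M. R. Garey and D. S. Johnson, *Computers and intractability*, Freeman, 1979.

[12] E. Gurevsky, D. Kopelevich, S. Kovalev, and M. Y. Kovalyov, *Min-sum controllable risk problems with concave risk functions of the same value range*, Networks **79** (2022), 105–116.

[13] E. Gurevsky, D. Kopelevich, S. Kovalev, and M. Y. Kovalyov, *Integer knapsack problems with profit functions of the same value range*, 4OR **21** (2023), 405–419.

[14] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

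[15] E. L. Lawler, *Matroid intersection algorithms*, Math. Program. **9** (1975), 31–56.

[16] D. H. Lorenz, A. Orda, D. Raz, and Y. Shavitt, *Efficient QoS partition and routing of unicast and multicast*, IEEE/ACM Trans. Netw. **14** (2006), 1336–1347.

[17] K. L. Manders and L. Adleman, *NP-complete decision problems for binary quadratics*, J. Comput. Syst. Sci. **16** (1978), 168–184.

[18] D. Raz and Y. Shavitt, *Optimal partition of QoS requirements with discrete cost functions*, IEEE J. Sel. Areas Commun. **18** (2000), 2593–2602.

[19] M. H. H. Schoot Uiterkamp, M. E. T. Gerards, and J. L. Hurink, *On a reduction for a class of resource allocation problems*, arXiv:2008.11829, 2020.

[20] M. Udell and S. Boyd, *Bounding duality gap for separable problems with linear constraints*, Comput. Optim. Appl. **64** (2016), 355–378.
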